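# The existence of a stabilizing delay is undecidable for planar linear systems with one distributed delay

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the set of delay lengths for which a linear distributed delay system is exponentially stable. The kernel is built from polynomials, exponentials and sinusoids, and all data are rational. We prove that no algorithm decides whether this set is empty, or whether it is bounded, even for systems with two states, one delay and a bounded kernel. The same holds for purely trigonometric kernels with 64 states. In particular, there is no computable delay at which a search for stability intervals can safely stop. The constructions use a fixed but very large number of kernel functions and an unbounded range of delays. The scalar case is left open, and is shown to contain the nonnegativity problem for linear differential equations.

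## 1. Introduction

When the delay of a linear system is treated as a parameter, one wants to know all of its values for which the system is stable. This is called the complete stability problem [13]. For retarded systems with commensurate pointwise delays, roots cross the imaginary axis at finitely many fixed frequencies, from which the stability intervals can be listed [5, 16, 13]. This approach has been extended to distributed delays with constant kernels [21]. Criteria for stability switches under delay-dependent coefficients are also available [3].

Time domain methods reach more general kernels. Seuret, Gouaisbaut and Ariba [18] derived linear matrix inequalities (LMIs) using Legendre polynomials. Feng and Nguang [7] treated, without approximation, all kernels that solve a linear differential equation with constant coefficients. For one oscillatory kernel, their LMIs recover five disjoint stability intervals. That there are no others is inferred from numerical tests at large delays. Later work gave necessary and sufficient tests at a fixed delay [6] and, for pointwise delays, the necessity of the Legendre LMIs at a sufficiently high order [1]. These results do not say how large a delay has to be tested.

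On the negative side, robust stability with respect to several independent delays is NP-hard [20], and boundedness under switching delays is undecidable [10]. Richardson [17] and Laczkovich [12] proved undecidability for inequalities in one real variable involving nested sines. The kernels of [7] contain no such nesting. For functions of that kind, the corresponding zero and sign problems are long-standing decidability questions [2, 4].

We show that the complete stability problem has no algorithmic solution for the class of [7]. For every recursively enumerable set $\mathcal W$, we construct planar systems $\Sigma_k$ with rational data and one fixed, very large basis of bounded kernel functions. If $k\notin\mathcal W$, no delay stabilizes $\Sigma_k$. If $k\in\mathcal W$, then $\Sigma_k$ has infinitely many stability intervals.

The proof has three ingredients.

1. As in [17, 12], one real parameter carries many real unknowns along a dense curve.
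2. At a large delay $r$, the roots near the imaginary axis are spaced about $2\pi/r$ apart [14]. We create narrow frequency bands that must avoid these roots, so that stability forces the unknowns to be close to integers. This replaces the nested sines.
3. An identity of Lagrange–Bézout type compresses the resulting high-order loop into two states.

Section 2 formulates the problem and collects the lemmas. Section 3 proves the main results. Section 4 gives two examples, and Section 5 concludes.

**Notation:** $\mathbb N=\{0,1,\dots\}$, and $\partial$ denotes differentiation of a function of one real variable. We write
$$\widehat f_r(s)=\int_0^r f(\theta)e^{-s\theta}\,d\theta,\qquad \langle r\rangle=\operatorname{dist}(r,2\pi\mathbb Z),$$
$$\overline{\mathbb C}_+=\{\operatorname{Re}s\ge0\},\qquad \mathbb H_r=\{\operatorname{Re}s\ge-\min(1/2,1/r)\}.$$
For a polynomial $D$, $\|D\|_1$ is the sum of the absolute values of its coefficients. The letters $c,C$ denote positive constants that may change from line to line.

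## 2. Preliminaries and Problem Formulations

Consider
$$\dot{\boldsymbol x}(t)=A_1\boldsymbol x(t)+\int_{-r}^0\widetilde A_3(\tau)\boldsymbol x(t+\tau)\,d\tau,\qquad \boldsymbol x(t)\in\mathbb R^n,\quad r\ge0. \tag{1}$$
This is the model of [7] without inputs or a pointwise delay. We use the kernel hypothesis of that paper, with rational data so that a system is a finite input to an algorithm.

**Assumption 1.** There is $\boldsymbol m:\mathbb R\to\mathbb R^\rho$, with linearly independent entries, such that
$$\widetilde A_3(\tau)=A_3(\boldsymbol m(\tau)\otimes I_n),\qquad \boldsymbol m'=\mathsf M\boldsymbol m. \tag{2}$$
The data $A_1,A_3,\mathsf M,\boldsymbol m(0)$ are rational and independent of $r$.

With $G(\theta)=\widetilde A_3(-\theta)$, the characteristic function is
$$\chi_r(s)=\det\big(sI_n-A_1-\widehat G_r(s)\big). \tag{3}$$
System (1) is exponentially stable exactly when $\chi_r$ has no zero in $\overline{\mathbb C}_+$ [9]. The set $\mathcal S$ of such $r$ is the *stability set*, and its components are the *stability intervals*. Since $\chi_r(s)\to+\infty$ as $s\to+\infty$,
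$$r\in\mathcal S\ \Longrightarrow\ \chi_r(s)>0\quad\text{for all real }s\ge0. \tag{4}$$
The problem is to decide from the data whether $\mathcal S$ is empty, or whether it is bounded.

Let $\mathcal E$ be the set of real solutions of homogeneous linear differential equations with constant rational coefficients and rational initial data at $0$. Let $\mathcal T\subset\mathcal E$ be the $\mathbb Q$-algebra generated by $\cos(\sqrt j\,\theta)$ and $\sqrt j\sin(\sqrt j\,\theta)$, $j\in\mathbb N$. Both are $\mathbb Q$-algebras closed under $\partial$. The elements of $\mathcal T$ are finite sums of sinusoids, constants included, so all their derivatives are bounded.

**Remark 1.** Finitely many elements of $\mathcal E$, together with their derivatives, span a finite dimensional space over $\mathbb Q$. A basis of this space is also independent over $\mathbb R$, because all Taylor coefficients are rational. Hence Assumption 1 holds whenever $A_1$ is rational and $G$ has entries in $\mathcal E$.

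The first lemma is the Davis–Putnam–Robinson–Matiyasevich theorem [15], with the number of unknowns obtained by Sun.

**Lemma 1.** *For every recursively enumerable $\mathcal W\subseteq\mathbb N$, there is $D\in\mathbb Z[\xi_1,\dots,\xi_{12}]$ such that $k\in\mathbb N$ belongs to $\mathcal W$ if and only if $D(\boldsymbol n)=0$ for some $\boldsymbol n\in\mathbb Z^{12}$ with $n_1=k$.*

*Proof.* See Theorem 1.1(ii) and (1.5) of [19]. ■

From now on $\mathcal W$ and $D$ are fixed, $\delta\ge1$ is an integer bounding the degree of $D$, and $c_D=64\delta(1+\|D\|_1)$.

**Lemma 2.** *Let $\boldsymbol\xi\in\mathbb R^{12}$ and $\Lambda=1+\|\boldsymbol\xi\|_2^2$, and put $\xi_{13}=0$, $\xi_{14}=1$. Suppose that*
$$0<\varepsilon<\frac1{c_D\Lambda^\delta},\qquad |D(\boldsymbol\xi)|<\frac12,\qquad \frac12<\lambda<\frac32,$$
*and that $\lambda\mathbb Z$ meets none of the intervals $[\xi_j+2\varepsilon,\ \xi_j+1-2\varepsilon]$, $1\le j\le14$. Then $D(\boldsymbol n)=0$ for some $\boldsymbol n\in\mathbb Z^{12}$ with $\|\boldsymbol n-\boldsymbol\xi\|_\infty<1/8$.*

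*Proof.* We have $\varepsilon\Lambda<1/64$. The intervals with $j=13,14$ give $|\lambda-1|<2\varepsilon$.

For $j\le12$, let $n_j$ be the largest integer with $n_j\lambda<\xi_j+2\varepsilon$. Then $(n_j+1)\lambda>\xi_j+1-2\varepsilon$, so $|n_j\lambda-\xi_j|<4\varepsilon$. Since $2|\xi_j|\le\Lambda$,
$$|n_j-\xi_j|\le\frac{4\varepsilon+2\varepsilon|\xi_j|}{\lambda}\le6\varepsilon\Lambda<\frac18.$$
On the segment from $\boldsymbol\xi$ to $\boldsymbol n$, all coordinates have modulus at most $\Lambda$. Therefore $|D(\boldsymbol n)-D(\boldsymbol\xi)|\le6\delta\|D\|_1\varepsilon\Lambda^\delta<1/2$, and the integer $D(\boldsymbol n)$ is zero. ■

Let $\alpha_1,\dots,\alpha_{14}$ be the square roots of the first fourteen primes. Put $\nu_j=2^{16}+1$ for $j\le13$ and $\nu_{14}=2^{16}+2$.

**Lemma 3.** *For every $X\in\mathbb R^{14}$ with $X_{14}\ge0$, there is a sequence $r\to\infty$ in $2\pi\mathbb N$ along which $r\cos^{\nu_j}(\alpha_jr)\to X_j$ for all $j$.*

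*Proof.* See Appendix A. ■

The next two lemmas provide the compression to two states. Define
$$d(s)=(s+1)^{56},\qquad \beta(s)=\prod_{j=2}^{29}(s^2+j^2),\qquad \mathcal B(s,t)=\frac{d(s)\,t\beta(t)-s\beta(s)\,d(t)}{t-s}. \tag{5}$$
The Bézoutian $\mathcal B$ has degree at most $56$ in each variable, and $\mathcal B(0,t)=\beta(t)$.

**Lemma 4.** *Let $p\in\mathbb Q[s]$ be monic of degree $58$. Let $g\in\mathcal E$ and all its derivatives be bounded on $[0,\infty)$, and put $\|g\|=\max_{0\le l\le56}\sup_{\theta\ge0}|g^{(l)}(\theta)|$. There is a system (1) with $n=2$, satisfying Assumption 1, such that*
$$\chi_r(s)=\frac{p(s)-e^{-sr}\mathcal B(s,\partial)g(r)}{d(s)}+E_r(s), \tag{6}$$
$$|E_r(s)|\le Ce^{-3r/4}\,|e^{-sr}|\Big(1+\frac{\|g\|}{1+\operatorname{Re}s}\Big)\qquad(r\ge0,\ s\in\mathbb H_r). \tag{7}$$
*Here $C$ depends only on $p$. The pair $(A_1,G)$ depends affinely on $g$. The entries of $G$ are rational combinations of $g,\dots,g^{(57)}$ and $\theta^le^{-\theta}$, $0\le l<56$.*

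*Proof.* See Appendix B. ■

In (6), the coefficients of the delayed term come from derivatives of a single function. They can nevertheless be prescribed independently on $2\pi\mathbb Z$.

**Lemma 5.** *Let $q_r(s)$ be a polynomial in $s$ of degree at most $56$ whose coefficients, as functions of $r$, lie in $\mathcal T$. Suppose that $q_r(0)=q_*$ is a rational constant. Then there is $g_0\in\mathcal T$ such that*
$$\mathcal B(s,\partial)g_0(r)=q_r(s)\quad(r\in2\pi\mathbb Z),\qquad \beta(\partial)g_0(r)-q_*\ge1-\cos r\quad(r\in\mathbb R). \tag{8}$$

*Proof.* Write $\mathcal B(s,t)=\sum_{l=0}^{56}B_l(s)t^l$. At the $57$ distinct roots $t_i$ of $t\beta(t)$,
$$\mathcal B(s,t_i)=d(t_i)\,\frac{s\beta(s)}{s-t_i}.$$
These polynomials are linearly independent, so the $B_l$ form a basis of the polynomials of degree at most $56$. Thus $q_r=\sum_l y_l(r)B_l$ with $y_l\in\mathcal T$. Writing $\beta(t)=\sum_l\beta_lt^l$, define $y_{57}\in\mathcal T$ by $\sum_{l=0}^{56}\beta_ly_{l+1}=0$.

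Put $H_{-1}=0$ and
$$H_l=H_{l-1}+\frac{\sin^lr}{l!}\big(y_l-H_{l-1}^{(l)}\big),\qquad 0\le l\le57.$$
By induction, $H=H_{57}\in\mathcal T$ satisfies $H^{(l)}=y_l$ on $2\pi\mathbb Z$ for all $l\le57$. Hence $H$ has the first property in (8). Moreover, $\beta(\partial)H-q_*$ vanishes on $2\pi\mathbb Z$ together with its derivative. Its second derivative is bounded, so its modulus is at most $C(1-\cos r)$.

Direct differentiation gives
$$(\partial^2+j^2)(1-\cos r)^j=j(2j-1)(1-\cos r)^{j-1}.$$
Thus $\beta(\partial)(1-\cos r)^{29}$ is a positive multiple of $1-\cos r$. Also, $(1-\cos r)^{29}$ vanishes to order $58$ on $2\pi\mathbb Z$. Adding a large integer multiple of it to $H$ gives $g_0$. ■

## 3. Main Results on Undecidability

We first construct a loop whose stability encodes the equation $D=0$. Define the following functions of $r$, all in $\mathcal T$:
$$v_j=\cos^{\nu_j}(\alpha_jr)\ \ (j\le12),\quad h=\cos^{\nu_{13}}(\alpha_{13}r),\quad u=\cos^{\nu_{14}}(\alpha_{14}r),\quad v_{13}=0,\quad v_{14}=h. \tag{9}$$
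Note that $u\ge0$. Where $h\ne0$, put $\xi_j=v_j/h$, $\varepsilon=u/h$, $\boldsymbol\xi=(\xi_1,\dots,\xi_{12})$ and $\Lambda=1+\|\boldsymbol\xi\|_2^2$. For $k\in\mathbb N$, let
$$\Psi_k(r,y)=h^{4\delta+8}\Big\{\varepsilon^4\Big[1-y^2-4D(\boldsymbol\xi)^2-4(\xi_1-k)^2-c_D^2\varepsilon^2\Lambda^{2\delta}\Big]-h^2\Lambda^4\Big\}. \tag{10}$$
After expansion, this is an integer polynomial in $h,u,v_1,\dots,v_{12},y,k$ that is divisible by $h$. It is therefore defined for all $r$.

If $\Psi_k(r,y)>0$, then $h\ne0$ and the square bracket lies in $(0,1]$. In particular $|y|<1$, and if $h>0$ then
$$\Lambda\sqrt h<\varepsilon<\frac1{c_D\Lambda^\delta},\qquad |D(\boldsymbol\xi)|<\frac12,\qquad |\xi_1-k|<\frac12. \tag{11}$$

Next, define the band edges $a_j=j+v_j+u$ and $b_j=j+v_j+h-u$, and set
$$\begin{aligned}
p_{\rm e}(s)&=\prod_{j=1}^{14}\big(s^2+(j-\tfrac12)^2\big),\qquad p_{\rm o}(s)=s\prod_{j=1}^{14}(s^2+j^2),\qquad p=(p_{\rm e}+p_{\rm o})^2,\\
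q_r(s)&=p_{\rm e}(s)^2-p_{\rm o}(s)^2+s^2\prod_{j=1}^{14}(s^2+a_j^2)(s^2+b_j^2),\qquad L_r(s)=e^{-sr}\frac{q_r(s)}{p(s)}.
\end{aligned} \tag{12}$$
The polynomial $p$ is monic of degree $58$. It is Hurwitz by the Hermite–Biehler theorem [8], since $p_{\rm e}$ and $p_{\rm o}$ have positive leading coefficients and simple, interlacing imaginary zeros. The polynomial $q_r$ is even and its terms of degree $58$ cancel. Thus it has degree at most $56$ and coefficients in $\mathcal T$, and $q_r(0)=p(0)$.

On the imaginary axis, $p_{\rm e}^2-p_{\rm o}^2=|p|$. Hence $L_r(i\omega)=\Gamma(\omega)e^{-i\psi(\omega)}$, where
$$\Gamma(\omega)=1-\frac{\omega^2\prod_j(\omega^2-a_j^2)(\omega^2-b_j^2)}{|p(i\omega)|},\qquad \psi(\omega)=r\omega+\arg p(i\omega). \tag{13}$$
We use the continuous argument that vanishes at $\omega=0$. It is increasing and has bounded derivative. It lies in $2\pi\mathbb Z$ at $\omega=1,\dots,14$, because $p(i\omega)>0$ there.

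**Definition 1.** A delay $r$ is *$k$-admissible* if $6<rh<7$, $\langle r\rangle\le r^{-4}$, and (11) holds. A function $F$ is an *$r$-model* if it is holomorphic on $\mathbb H_r$, is real on the real axis, tends to $1$ at infinity in $\overline{\mathbb C}_+$, and satisfies $|F-(1-L_r)|\le r^{-4}$ on $\mathbb H_r$.

**Lemma 6.** *There is $R_0\geq2$, independent of $k$, with the following properties.*

*(a) If $r\ge R_0$ is $k$-admissible and some $r$-model has no zero in $\overline{\mathbb C}_+$, then $D$ has an integer zero $\boldsymbol n$ with $n_1=k$ and $\|\boldsymbol n\|_\infty\le r$. In particular, $k\in\mathcal W$.*

*(b) If $k\in\mathcal W$, there are $c_k>0$ and a sequence $r\to\infty$ in $2\pi\mathbb N$ along which:*

- *$rh\to2\pi$;*
- *$\Psi_k(r,y)\ge c_kr^{-4\delta-8}$ for $|y|\le1/2$;*
- *no $r$-model with $F(0)>0$ has a zero in $\overline{\mathbb C}_+$.*

*Proof.* Let $r$ be large and $k$-admissible. By (11),
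$$\Lambda<r^{1/2},\qquad r^{-3/2}<u<h/64. \tag{14}$$
Every point $j+t\in[a_j,b_j]$ satisfies $|t|\le2h\Lambda=O(\varepsilon r^{-1/2})$. Thus the bands are disjoint and close to the integers $1,\dots,14$. Since also $\langle r\rangle\le r^{-4}\le\varepsilon r^{-1/2}$, there are integers $l_j$ such that
$$\psi(j+t)=2\pi l_j+rt+O(\varepsilon r^{-1/2})\qquad\text{for }j+t\in[a_j,b_j]. \tag{15}$$
The implied constants here and in the proof of (a) are independent of $k$.

(a) Let $F$ be the given model and put $\lambda=2\pi/(rh)\in(1/2,3/2)$. Suppose that $l\lambda\in[\xi_j+2\varepsilon,\xi_j+1-2\varepsilon]$ for some $l\in\mathbb Z$ and some $j$. Then
$$\omega_1=j+2\pi l/r\in[a_j+u,\ b_j-u].$$
Since $ru/2>3\varepsilon$, equation (15) shows that $\psi-2\pi(l_j+l)$ has opposite signs at $\omega_1\pm u/2$. Hence $\psi(\omega_0)\in2\pi\mathbb Z$ for some $\omega_0\in[a_j+u/2,\ b_j-u/2]$.

By (13), $L_r(i\omega_0)=1+\mu$, where $\mu$ lies between two positive constant multiples of $(\omega_0-a_j)(b_j-\omega_0)$. By (14),
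$$cr^{-3}\le\mu\le Cr^{-2}.$$
Consider the disc $s=i\omega_0+\mu w/r$, $|w-1|\le1/2$, which lies in the open right half-plane. The derivative of $q_r/p$ is bounded on $\overline{\mathbb C}_+$, uniformly in $r$. On this disc, therefore,
$$F(s)=1-e^{-\mu w}\big(1+\mu+O(\mu/r)\big)+O(r^{-4})=\mu\big(w-1+O(1/r)\big).$$
For large $r$, Rouché's theorem gives a zero of $F$ in the disc, a contradiction.

Lemma 2 now gives an integer zero $\boldsymbol n$ of $D$ with $|n_1-k|<5/8$, so $n_1=k$. By (14), $\|\boldsymbol n\|_\infty\le r^{1/4}+1/8\le r$.

(b) Take an integer zero $\boldsymbol n$ of $D$ with $n_1=k$. Put
$$\varepsilon_0=\frac{1}{2c_D(1+\|\boldsymbol n\|_2^2)^\delta},\qquad n_{13}=0,\qquad n_{14}=1.$$
Lemma 3 gives a sequence in $2\pi\mathbb N$ with
$$rh\to2\pi,\qquad ru\to2\pi\varepsilon_0,\qquad rv_j\to2\pi n_j.$$
We discard finitely many terms whenever necessary. The remaining terms are $k$-admissible. For $|y|\le1/2$, the square bracket in (10) is at least $1/2-o(1)$, which gives the bound on $\Psi_k$.

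By (15), the interval $\psi([a_j,b_j])-2\pi l_j$ converges to $2\pi[n_j+\varepsilon_0,\ n_j+1-\varepsilon_0]$. Thus
$$\operatorname{dist}(\psi(\omega),2\pi\mathbb Z)\ge\varepsilon_0\qquad\text{on every band}. \tag{16}$$
Also, $\Gamma$ converges uniformly on $\mathbb R$ to $|p_{\rm e}(i\omega)|^2/|p(i\omega)|\ge0$, so $\Gamma\ge-1/2$.

Let $F$ be an $r$-model with $F(0)>0$. We claim that $F(i\omega)\notin(-\infty,0]$ for all real $\omega$. Otherwise, by symmetry, there is such an $\omega>0$, and
$$\Gamma\cos\psi\ge1-r^{-4},\qquad |\Gamma\sin\psi|\le r^{-4}.$$
As $\Gamma\ge-1/2$, this forces $\Gamma\ge1-r^{-4}$ and $\operatorname{dist}(\psi,2\pi\mathbb Z)=O(r^{-4})$.

Let $Z=\{0\}\cup\bigcup_j[a_j,b_j]$. For positive $\omega\notin Z$, equation (13) gives
$$1-\Gamma(\omega)\ge c\min\{1,\operatorname{dist}(\omega,Z)^2\}.$$
So $\omega$ is within $O(r^{-2})$ of $Z$. Since $\psi'=O(r)$, inequality (16) excludes the bands. Hence $\omega=O(r^{-2})$ and $r\omega\le\psi(\omega)=O(1/r)$.

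The function $F-(1-L_r)$ is real at $0$. By Cauchy's estimate, its derivative on the imaginary axis has modulus at most $r^{-3}$. Consequently
$$\operatorname{Im}F(i\omega)\ge\Gamma\sin\psi-r^{-3}\omega\ge(r/2-r^{-3})\,\omega>0,$$
a contradiction. This proves the claim. Since $F\to1$ at infinity, the argument principle shows that $F$ has no zero in $\overline{\mathbb C}_+$. ■

We now realize this loop, together with the admissibility conditions, in two states.

**Theorem 1.** *Let $\mathcal W\subseteq\mathbb N$ be recursively enumerable. There are systems $\Sigma_k$, $k\in\mathbb N$, of the form (1) with $n=2$, satisfying Assumption 1, whose stability sets $\mathcal S_k$ satisfy:*

1. *if $k\notin\mathcal W$, then $\mathcal S_k=\emptyset$;*
2. *if $k\in\mathcal W$, then $\mathcal S_k$ is unbounded and has infinitely many components.*

*The basis $\boldsymbol m$ is independent of $k$ and bounded on $(-\infty,0]$. The entries of $A_1$ and $A_3$ are rational polynomials of degree at most two in $1/(k+1)$.*

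*Proof.* Let $g_0$ be given by Lemma 5 for the polynomial $q_r$ in (12). Define
$$f_k(r)=\frac{e^{-r/3}}{(k+1)^2}\,\Psi_k(r,\,2rh-13).$$
This is a polynomial of degree at most two in $1/(k+1)$, with coefficients in $\mathcal E$. These coefficients and their derivatives span a finite dimensional $\mathbb Q$-space on which all eigenvalues of $\partial$ have real part $-1/3$. Since $\beta$ has only imaginary zeros, $\beta(\partial)$ is invertible on this space. Put
$$g_1=-\beta(\partial)^{-1}f_k,\qquad g=g_0+g_1+\gamma e^{-2r/3},$$
where the integer $\gamma\ge1$ will be chosen independently of $k$.

Let $\Sigma_k$ be the system given by Lemma 4 for $p$ and $g$. That lemma and Remark 1 give the last two assertions of the theorem.

Until $\gamma$ is fixed, all constants are independent of $k$ and $\gamma$. We have $\|g\|\le C\gamma$. Also, $f_k$ and $g_1^{(l)}$, $l\le56$, are $O(e^{-r/4})$. From (6) and (7),
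$$\chi_r(0)=p(0)-\beta(\partial)g_0(r)+f_k(r)-\gamma\beta(-\tfrac23)e^{-2r/3}+O(\gamma e^{-3r/4}). \tag{17}$$

Put $F_r=d\chi_r/p$. It has the same zeros as $\chi_r$ in $\overline{\mathbb C}_+$, is real on the real axis, and tends to $1$ at infinity in $\overline{\mathbb C}_+$. For large $r$ it is holomorphic on $\mathbb H_r$. The coefficients of $\mathcal B(s,\partial)g_0(r)-q_r(s)$ lie in $\mathcal T$ and vanish on $2\pi\mathbb Z$, so they are $O(\langle r\rangle)$. Thus, for large $r$,
$$\sup_{\mathbb H_r}|F_r-(1-L_r)|\le C\big(\langle r\rangle+e^{-r/4}+\gamma e^{-2r/3}\big). \tag{18}$$

*Part 1. A large stabilizing delay implies $k\in\mathcal W$.*

Let $r\in\mathcal S_k$ be large. Since $\beta(-2/3)>2$, relations (4), (8) and (17) give
$$1-\cos r+\gamma e^{-2r/3}<f_k(r)\le Ce^{-r/4}. \tag{19}$$
Hence $\Psi_k(r,2rh-13)>0$, which implies $6<rh<7$ and (11). Inequality (19) also gives $\langle r\rangle=O(e^{-r/8})$, and shows that the right side of (18) is $O(e^{-r/8})$.

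There is therefore $R\ge R_0$, independent of both $k$ and $\gamma$, such that every $r\in\mathcal S_k$ with $r\ge R$ is $k$-admissible and has $F_r$ as an $r$-model. Lemma 6(a) then gives $k\in\mathcal W$.

*Part 2. Exclusion of the delays $r\le R$.*

For real $s\ge0$, relations (6) and (7) yield
$$\chi_r(s)\le C(s)-\gamma e^{-sr-2r/3}\left[\frac{\mathcal B(s,-2/3)}{d(s)}-\frac{C}{1+s}\right],$$
where $C(s)$ is independent of $r,k,\gamma$. By (5), the bracket tends to $d(-2/3)>0$ as $s\to+\infty$. Fix $s_0$ for which it is positive. Then choose $\gamma$ so large that $\chi_r(s_0)<0$ for all $r\in[0,R]$ and all $k$.

By (4), $\mathcal S_k\cap[0,R]=\emptyset$. Together with Part 1, this proves the first assertion.

*Part 3. Stabilizing delays for $k\in\mathcal W$.*

Take the sequence of Lemma 6(b). Along it, $\langle r\rangle=0$ and $\beta(\partial)g_0(r)=p(0)$. Also $|2rh-13|\to13-4\pi<1/2$. Thus (17) gives
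$$\chi_r(0)\ge\frac{c_k}{(k+1)^2}\,r^{-4\delta-8}e^{-r/3}-C\gamma e^{-2r/3}>0$$
for all large terms. For these terms, $F_r$ is an $r$-model by (18), and $F_r(0)>0$. Lemma 6(b) gives $r\in\mathcal S_k$, so $\mathcal S_k$ is unbounded.

By Parts 1 and 2, $\mathcal S_k$ contains no odd multiple of $\pi$. It therefore has infinitely many components. ■

**Corollary 1.** *There is a basis $\boldsymbol m$, bounded on $(-\infty,0]$, such that the following hold for the planar systems satisfying Assumption 1 with this basis.*

1. *It is undecidable whether $\mathcal S$ is empty, whether it is bounded, and whether it has finitely many components.*
2. *No computable function of the data bounds $\inf\mathcal S$ for all systems with $\mathcal S\ne\emptyset$.*
3. *An algorithm that accepts only systems with bounded $\mathcal S$ fails to accept some system with $\mathcal S=\emptyset$.*

*Proof.* Apply Theorem 1 to a set $\mathcal W$ that is recursively enumerable but not recursive. The first assertion is immediate.

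By Parts 1 and 2 of the proof and Lemma 6(a), each $r\in\mathcal S_k$ yields an integer zero of $D$ with $n_1=k$ and $\|\boldsymbol n\|_\infty\le r$. A computable bound on $\inf\mathcal S_k$ would thus decide $\mathcal W$ by a finite search.

An algorithm contradicting the third assertion would make $\mathbb N\setminus\mathcal W$ recursively enumerable, and hence $\mathcal W$ recursive. ■

**Remark 2.** The third assertion covers every effectively checkable hierarchy of certificates, including LMI hierarchies. No sound hierarchy can always confirm that there are no further stability intervals. This does not conflict with [1, 6, 7], whose tests concern a fixed delay. The systems $\Sigma_k$ are finely tuned, and nothing is claimed about generic systems, small $\rho$, or bounded ranges of $r$.

### 3.1. Trigonometric kernels and scalar equations

The kernels in Theorem 1 contain decaying terms. With more states, sinusoids suffice.

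**Theorem 2.** *For every recursively enumerable $\mathcal W\subseteq\mathbb N$, assertions 1 and 2 of Theorem 1 hold for a family of systems satisfying Assumption 1 with $n=64$ and kernel entries in $\mathcal T$. The basis is independent of $k$, and the entries of $A_1,A_3$ are rational polynomials of degree at most two in $k$.*

*Proof.* Let $R\ge R_0$ be a large integer, and put
$$f(r)=\Psi_k(r,Rh/6)-(1-\cos r)\in\mathcal T,\qquad c_+=6,\qquad c_-=7.$$
Consider
$$\chi_r^0(s)=p(s)-e^{-sr}\big(q_r(s)-f(r)\big),\qquad
\chi_r^\pm(s)=\det\begin{bmatrix}s(s+1)\mp c_\pm h^2e^{-sr}&-\widehat 1_r(s)\\ \pm h^3e^{-sr}&s+1\end{bmatrix}.$$
For $\phi\in\mathcal T$, integration by parts gives
$$\phi(r)e^{-sr}=\phi(0)+\widehat{(\phi')}_r(s)-s\widehat\phi_r(s). \tag{20}$$
After this substitution, each of the three functions is the determinant of a matrix of size one or two. Its $j$th column is $s^{d_j}$ times the $j$th unit vector, plus lower powers of $s$ with coefficients of the form $a+\widehat\phi_r$, where $a\in\mathbb Q$ and $\phi\in\mathcal T$. The column degrees are $58$ for $\chi^0_r$ and $(2,1)$ for $\chi_r^\pm$.

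Take the derivatives of order less than $d_j$ of the $j$th unknown as states. This companion form gives systems (1) of dimensions $58$, $3$ and $3$ with these characteristic functions. We use their direct sum.

Suppose that it is stable at $r$. By (4),
$$f(r)=\chi_r^0(0)>0,\qquad \pm h^2(rh-c_\pm)=\chi_r^\pm(0)>0.$$
Thus $6<rh<7$ and $\Psi_k(r,Rh/6)>0$. These imply (11) and $Rh<6$, so $r>R$. By (10),
$$f(r)+(1-\cos r)=\Psi_k(r,Rh/6)\le h^{12}\le(7/r)^{12}. \tag{21}$$
If $R$ is large enough, independently of $k$, then $r$ is $k$-admissible and $\chi_r^0/p$ is an $r$-model. Lemma 6(a) gives $k\in\mathcal W$.

Conversely, let $k\in\mathcal W$ and take the sequence of Lemma 6(b). For its large terms, $f(r)>0$ and (21) holds, so $\chi_r^0$ has no zero in $\overline{\mathbb C}_+$. A zero of $\chi_r^\pm$ in $\overline{\mathbb C}_+$ would satisfy
$$s=\mp\frac{h^2e^{-sr}}{s+1}\left(\frac{h\,\widehat1_r(s)}{s+1}-c_\pm\right).$$
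This gives $|s|\le14h^2$, so $rs\to0$. Substituting back, we obtain $s=-h^2\big(|2\pi-c_\pm|+o(1)\big)$, which has negative real part. Hence all three subsystems are stable for the large terms. As before, no odd multiple of $\pi$ is a stabilizing delay. ■

Theorem 1 leaves only the dimension $n=1$ unsettled. That case contains a classical problem.

**Proposition 1.** *From any $f\in\mathcal E$, one can compute a scalar system satisfying Assumption 1 with $\mathcal S=\{r\ge0:f(r)>0\}$.*

*Proof.* The differential equation of $f$ gives a computable exponential bound on $f$ and $f'$. After multiplying $f$ by $ae^{-b\theta}$ with suitable positive rationals $a,b$, we may assume that $\int_0^\infty\theta|f'(\theta)|\,d\theta<1$. Take $A_1=-f(0)$ and $G=-f'$. Then
$$\chi_r(s)=f(r)+s\big(1+\zeta(s)\big),\qquad \zeta(s)=\int_0^rf'(\theta)\frac{e^{-s\theta}-1}{s}\,d\theta,$$
and $|\zeta|<1$ on $\overline{\mathbb C}_+$. If $f(r)>0$, a zero in $\overline{\mathbb C}_+$ would equal $-f(r)/(1+\zeta(s))$, which has negative real part. If $f(r)\le0$, then $r\notin\mathcal S$ by (4). ■

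**Remark 3.** An algorithm deciding whether $\mathcal S=\emptyset$ for scalar systems would therefore decide whether a given element of $\mathcal E$ is nonnegative on $[0,\infty)$. To our knowledge, the decidability of that problem is open; see [2, 4].

## 4. Numerical Examples

The systems of Section 3 are too large to simulate. The following small examples can be checked by hand.

### 4.1. A search that can be stopped

The example of [7] mentioned in the introduction is
$$\dot x(t)=0.395x(t)-5\int_{-r}^0\cos(12\tau)x(t+\tau)\,d\tau.$$
For real $s>0$,
$$\chi_r(s)=s-0.395+5\operatorname{Re}\frac{1-e^{-(s-12i)r}}{s-12i}\le s-0.395+\frac{5s}{144}+\frac5{12}e^{-sr}.$$
At $s=0.12$ and $r\ge4$, the right side is less than $-0.01$. By (4), $\mathcal S\subset[0,4)$, so for this equation it is enough to search $[0,4]$. By Corollary 1, no effective family of such arguments handles all planar systems with a bounded stability set.

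### 4.2. Infinitely many stability intervals

Consider the planar system given by
$$\ddot y(t)+2\dot y(t)+\int_0^r\big[\cos\theta\;y(t-\theta)+(1-\sin\theta)\,\dot y(t-\theta)\big]\,d\theta=0.$$
By (20), $\chi_r(s)=(s+1)^2-(1-\sin r)e^{-sr}$. If $\sin r>0$, the first term dominates the second on $\overline{\mathbb C}_+$. If $\sin r\le0$, then $\chi_r(0)\le0$. Hence
$$\mathcal S=\bigcup_{j\in\mathbb N}\big(2j\pi,(2j+1)\pi\big).$$
This illustrates the basic mechanism of Section 3: a fixed kernel produces a coefficient that varies with the delay.

## 5. Conclusion

For distributed delay systems with exponential-polynomial kernels and rational data, the existence of a stabilizing delay in $[0,\infty)$ is undecidable. Two states and one delay suffice, and 64 states suffice for purely trigonometric kernels. A general method for listing all stability intervals must therefore restrict the class of systems or the range of delays. The scalar case, and the decidability of stability for *all* values of a single distributed delay, are not settled here.

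## Appendix A. Proof of Lemma 3

*Proof.* We use a standard Fourier argument from the theory of uniform distribution; compare [11]. Put $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{14})$ and $\varkappa=2^{14}+14$.

Let $\boldsymbol l\in\mathbb Z^{14}\setminus\{0\}$, and let $l_0$ be the integer nearest to $\boldsymbol l\cdot\boldsymbol\alpha$. The numbers $1,\alpha_1,\dots,\alpha_{14}$ are independent over $\mathbb Q$. Hence $\boldsymbol l\cdot\boldsymbol\alpha-l_0$ is a nonzero algebraic integer of degree at most $2^{14}$, with conjugates of size $O(\|\boldsymbol l\|_2)$. Its norm has modulus at least one, so
$$|\boldsymbol l\cdot\boldsymbol\alpha-l_0|\ge c\|\boldsymbol l\|_2^{-2^{14}}.$$
For any set $I$ of $T$ consecutive integers, it follows that
$$\Big|\sum_{N\in I}e^{2\pi iN\boldsymbol l\cdot\boldsymbol\alpha}\Big|\le C\|\boldsymbol l\|_2^{2^{14}}.$$

Let $\phi\ge0$ be smooth, supported in the unit ball of $\mathbb R^{14}$, and of integral one. For $0<\eta<1$, let $\phi_\eta$ be the periodization of $\eta^{-14}\phi(\cdot/\eta)$. Its Fourier coefficients decay faster than any power of $1+\eta\|\boldsymbol l\|_2$. For every $\boldsymbol z$, therefore,
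$$\sum_{N\in I}\phi_\eta(N\boldsymbol\alpha-\boldsymbol z)\ge T-C\eta^{-\varkappa}.$$
Thus $I$ contains an $N$ for which $N\boldsymbol\alpha$ is within $O(T^{-1/\varkappa})$ of $\boldsymbol z$ modulo $\mathbb Z^{14}$.

For large $T$, choose $z_j$ with $\cos(2\pi z_j)=\big(X_j/(2\pi T^2)\big)^{1/\nu_j}$. These real roots exist because $\nu_j$ is odd for $j\le13$ and $X_{14}\ge0$. Take $N\in[T^2,T^2+T)$ as above and put $r=2\pi N$. Then
$$r^{1/\nu_j}\cos(\alpha_jr)=X_j^{1/\nu_j}(1+o(1))+O\big(T^{2/\nu_j-1/\varkappa}\big).$$
The last term tends to zero because $\nu_j>2\varkappa$. Raising to the power $\nu_j$ finishes the proof. ■

## Appendix B. Proof of Lemma 4

*Proof.* Choose $c_0\in\mathbb Q$ such that $p(s)-(s+c_0)s\beta(s)$ has degree at most $56$. Partial fractions give, for $\operatorname{Re}s>-1$,
$$\frac{s\beta(s)}{d(s)}=s+c_1+\int_0^\infty\varphi_1(\theta)e^{-s\theta}\,d\theta,$$
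$$\frac{p(s)-(s+c_0)s\beta(s)-\mathcal B(s,\partial)g(0)}{d(s)}=c_2+\int_0^\infty\varphi_2(\theta)e^{-s\theta}\,d\theta.$$
Here $c_1,c_2$ are rational, and each $\varphi_j$ is $e^{-\theta}$ times a rational polynomial of degree less than $56$. The pair $(c_1,\varphi_1)$ is independent of $g$, and $(c_2,\varphi_2)$ is affine in $g$.

Put $g_d=d(\partial)g$ and $g_\beta=\partial\beta(\partial)g$, and define
$$A_1=\begin{bmatrix}-c_1&1\\-c_2&-c_0\end{bmatrix},\qquad G=-\begin{bmatrix}\varphi_1&0\\ \varphi_2-g_\beta&g_d\end{bmatrix}.$$
These data have the stated form. Omitting the subscript $r$ on the transforms, we have
$$\chi_r=(s+c_0+\widehat g_d)(s+c_1+\widehat\varphi_1)+c_2+\widehat\varphi_2-\widehat g_\beta. \tag{B.1}$$

By (5),
$$\frac{d}{d\theta}\Big[e^{-s\theta}\mathcal B(s,\partial)g(\theta)\Big]=e^{-s\theta}\big[d(s)g_\beta(\theta)-s\beta(s)g_d(\theta)\big].$$
Integration over $[0,r]$ gives
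$$s\beta(s)\widehat g_d-d(s)\widehat g_\beta=\mathcal B(s,\partial)g(0)-e^{-sr}\mathcal B(s,\partial)g(r). \tag{B.2}$$
Let $T_j(s)=\int_r^\infty\varphi_j(\theta)e^{-s\theta}\,d\theta$. Substituting (B.2) and the two partial fraction identities into (B.1) gives (6), with
$$E_r=-sT_1-(c_0+\widehat g_d)T_1-T_2.$$

We have $|\varphi_1|+|\varphi_1'|\le Ce^{-7\theta/8}$ and $|\varphi_2|\le C(1+\|g\|)e^{-7\theta/8}$. For $s\in\mathbb H_r$, this gives
$$|T_1|+\frac{|T_2|}{1+\|g\|}\le\frac{Ce^{-7r/8}|e^{-sr}|}{1+\operatorname{Re}s}.$$
Integration by parts gives $|sT_1|\le Ce^{-7r/8}|e^{-sr}|$. Finally, $|\widehat g_d|\le Cr\|g\|$ on $\mathbb H_r$. Since $(1+r)e^{-7r/8}\le Ce^{-3r/4}$, these bounds imply (7). ■
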